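# Reward Maximization with Side-Observations on Networks: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stochastic multi-armed bandit problem in which a bipartite network determines the unknowns that each action reveals. Buccapatnam, Liu, Eryilmaz and Shroff bounded the regret from below by a linear program, and showed that their $\epsilon_t$-greedy-LP and UCB-LP policies attain this bound up to a factor that does not depend on the network. We give a short proof of this result for the same policies. 1) The lower bound follows from one application of Jensen's inequality. 2) Both upper bounds follow from Hoeffding's maximal inequality, through one Laplace transform for $\epsilon_t$-greedy-LP and one good event for UCB-LP. 3) The more detailed of their two UCB-LP bounds turns out to be false as stated. We give a counterexample, supply the missing term, and prove the stated bound for a slightly modified policy.

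## 1. Introduction

A multi-armed bandit policy repeatedly picks one of $K$ actions with unknown reward distributions. It is judged by its regret, the reward it loses against the best action. When the actions say nothing about one another, each suboptimal action costs order $\log T$ by time $T$ (Lai and Robbins, 1985).

Often they say a great deal. A packet sent along one route measures links that other routes share, and an offer made to one member of a social network can draw reactions from that member's friends. Buccapatnam, Liu, Eryilmaz and Shroff (2018), henceforth BLES, describe such feedback by a bipartite network. Their main theorem is that the factor $K$ in the regret is then replaced by the fractional hitting number $Z$ of the network. It is stated in pieces: a lower bound (their Propositions 4 and 6), and matching upper bounds for $\epsilon_t$-greedy-LP (Proposition 7 and Corollary 8) and UCB-LP (Proposition 10). We follow the numbering of the arXiv version.

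We reprove these pieces without using any lemma of BLES. The simplifications are as follows.

- **Lower bound.** We apply Jensen's inequality to the logarithm of a play count. No law of large numbers, data-processing inequality or regularity assumption is needed.
- **$\epsilon_t$-greedy-LP.** We compute the Laplace transform of the number of exploration steps. The resulting product is summed by telescoping. The regret bound needs no threshold, variance estimate or Bernstein inequality.
- **UCB-LP.** We round the confidence radii up to a fixed grid. A single event then covers all rounds and all sample sizes, and the rest of the proof is deterministic. There is no conditioning on the round in which an optimal action is lost.

One inequality cannot be reproved, because it is false. The first bound in Proposition 10 of BLES overlooks that UCB-LP may leave its LP phase early. We prove it with the term that accounts for this, which still yields their $O(Z\log T)$ guarantee for the unchanged policy. Section 7 contains the counterexample and a modified policy that needs no extra term. That section is not used in the proof of the main theorem.

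## 2. Related Work

Side-observations on a graph were introduced by Mannor and Shamir (2011) for adversarial rewards, and studied for stochastic rewards by Caron et al. (2012) and Buccapatnam et al. (2014). Wu et al. (2015) and Marinov et al. (2022) obtain a better dependence on the gaps, using other policies that solve estimated linear programs. Soni et al. (2026) extend UCB-LP to randomly available actions, with an $O(K)$ additive term.

BLES derive their lower bound by the method of Lai and Robbins (1985). The shortest route we know is that of Garivier, Ménard and Stoltz (2019), through the chain rule, data processing and an estimate of the binary divergence. Ours is a close relative, and the saving here is modest. Our Jensen step is the easy half of the Donsker–Varadhan formula. Kaufmann et al. (2016) and Wu et al. (2015) use a similar step, conditionally on events.

The analysis of $\epsilon_t$-greedy-LP in BLES follows Theorem 3 of Auer et al. (2002), which splits on the number of exploration steps and applies Bernstein's inequality. That argument is still in use (Li et al., 2025). The Laplace transform replaces it.

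The analysis of UCB-LP follows Auer and Ortner (2010). Proving an elimination invariant on a good event is standard (Even-Dar et al., 2006; Slivkins, 2019), but the usual event does not suffice here. UCB-LP uses a confidence level of order $1/T$ at a *random* sample size. A union bound over sample sizes would add order $K\log T$ to the regret, erasing the gain from the network. BLES argue as if the sample size were fixed. Our grid closes this gap. It is related to the peeling argument of Audibert and Bubeck (2009), which also rests on the maximal inequality.

## 3. Problem Formulation

There is a finite set $\mathcal N$ of base-arms and a set $\mathcal K$ of $K$ actions. Base-arm $i$ produces i.i.d. values with law $F_i$, independently of the other base-arms. Playing action $j$ reveals the base-arms in $V_j\subseteq\mathcal N$. Its reward is a known $[0,1]$-valued function $f_j$ of the base-arms in a nonempty set $\mathcal K_j\subseteq V_j$, and has mean $\mu_j$. Every support $S_i=\{j:i\in V_j\}$ is nonempty.

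**Side-observation model.** As in BLES, the number $N_j$ of observations of action $j$ is the least number of observations of a base-arm in $\mathcal K_j$. Let $Y_i(n)$ be the $n$th observed value of base-arm $i$. We may draw all these values independently in advance (Lattimore and Szepesvári, 2020, Section 4.6). The $n$th observation of action $j$ is $f_j\big((Y_i(n))_{i\in\mathcal K_j}\big)$, so its observations are i.i.d. with mean $\mu_j$. We write $\bar f_{j,n}$ for the average of the first $n$, with $\bar f_{j,0}$ arbitrary, and $\bar f_j=\bar f_{j,N_j}$.

**Objective.** Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Let $\mathcal O$ and $\mathcal U\ne\emptyset$ be the sets of optimal and suboptimal actions, and put $\Delta=\min_{j\in\mathcal U}\Delta_j$. A policy plays $\phi(t)$ at time $t\ge1$. If it has played $j$ a total of $T_j(t)$ times by time $t$, its regret is
$$R(t)=\sum_{j\in\mathcal U}\Delta_j\,\mathbb E\,T_j(t).$$

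**Uniformly good policies.** A policy is uniformly good if $R(t)=o(t^b)$ for all $b>0$ on every instance of the model.

## 4. Regret Lower Bound in the Presence of Side Observations

In this section $F_i$ has density $g(\cdot\,;\theta_i)$ with $\theta_i\in\Theta$, and $D$ denotes Kullback–Leibler divergence. Call $\theta'\in\Theta$ an *alternative* for $i$ if replacing $\theta_i$ by $\theta'$ lifts the mean of some action in $S_i$ above $\mu^*$. Let $J_i$ be the infimum of $D(\theta_i\|\theta')$ over alternatives, with $\inf\emptyset=\infty$.

Let $\mathcal N_0=\{i:S_i\subseteq\mathcal U\}$ be the set of base-arms that no optimal action observes, and define
$$P_1:\qquad c_\mu=\min_{w\ge0}\ \sum_{j\in\mathcal U}\Delta_jw_j\quad\text{subject to}\quad\sum_{j\in S_i}w_j\ge\frac1{J_i}\quad(i\in\mathcal N_0).$$
BLES also list constraints for $i\notin\mathcal N_0$. These do not change the value, since weight on an optimal action meets them at no cost.

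**Proposition 1.** *Every uniformly good policy satisfies $\liminf_{t\to\infty}R(t)/\log t\ge c_\mu$.*

*Proof (sketch).* Under an alternative for $i\in\mathcal N_0$, every action of $\mathcal O$ becomes suboptimal. Jensen's inequality shows how many observations of $i$ are needed to notice this. See Appendix A. ∎

The policies use the following program, which involves only the network:
$$P_2:\qquad Z=\min_{z\ge0}\ \sum_{j\in\mathcal K}z_j\quad\text{subject to}\quad\sum_{j\in S_i}z_j\ge1\quad(i\in\mathcal N).$$
Fix an optimal solution $z^*$. Feasibility gives $Z\ge1$, and optimality gives $z_j^*\le1$.

If $\mathcal N_0=\emptyset$, then $c_\mu=0$ and $Z\le|\mathcal O|$. Otherwise let $J_{\min}$ and $J_{\max}$ be the extreme values of $J_i$ on $\mathcal N_0$.

**Proposition 2.** *Each of the following inequalities holds when the $J$ appearing in it is finite:*
$$\frac{J_{\min}}{\max_j\Delta_j}\,c_\mu\ \le\ Z\ \le\ \frac{J_{\max}}{\Delta}\,c_\mu+|\mathcal O|\ \le\ (1+|\mathcal O|)\frac{J_{\max}}{\Delta}\,c_\mu .$$

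*Proof (sketch).* As in BLES, rescale a solution of each program into a solution of the other. See Appendix B. ∎

## 5. Epsilon-greedy-LP policy

**Algorithm 1 ($\epsilon_t$-greedy-LP, from BLES).** Given $c,d>0$, put $t'=cZ/d^2$ and $\epsilon(t)=\min(1,t'/t)$. At time $t$:

- with probability $\epsilon(t)$, *explore* by drawing an action from the distribution $z^*/Z$;
- otherwise, play an action that maximizes $\bar f_j$.

Let $\lambda=\max_j|\mathcal K_j|$, $\delta=\max_i|S_i|$ and $q_j=1-e^{-\Delta_j^2/2}$.

**Proposition 3.** *For every $j\in\mathcal U$ and $t\ge1$,*
$$\mathbb P[\phi(t)=j]\le\frac{\epsilon(t)z_j^*}{Z}+2\lambda\prod_{s=1}^{t-1}\Big(1-\frac{q_j\epsilon(s)}Z\Big).\tag{1}$$
*The form stated by BLES also holds: for $t>t'$, $\alpha>1$ and $r=3(\alpha-1)^2/(8\alpha-2)$,*
$$\mathbb P[\phi(t)=j]\le\frac{cz_j^*}{d^2t}+\frac{2\lambda c\delta}{\alpha d^2}\Big(\frac{et'}t\Big)^{\frac{cr}{\alpha d^2}}\log\frac{e^2t}{t'}+\frac4{\Delta_j^2}\Big(\frac{et'}t\Big)^{\frac{c\Delta_j^2}{2\alpha d^2}}.\tag{2}$$

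*Proof (sketch).* Given the exploration steps, the probability of a greedy mistake is exponentially small in their number. Now average over those steps. See Appendix C. ∎

Only (1) is needed for the regret.

**Corollary 4.** *If $c\ge4$ and $d\le\Delta$, then for all $T\ge1$,*
$$R(T)\le\frac c{d^2}\sum_{j\in\mathcal U}\Delta_jz_j^*\,\log T+16\lambda Z\sum_{j\in\mathcal U}\frac1{\Delta_j}.$$

This contains Corollary 8 of BLES, which assumes $d<\Delta$ and $c>\max(2\alpha d^2/r,4\alpha)$. The logarithmic term is the same. Their constant includes, for each $j\in\mathcal U$, the summand $\frac{\pi^2\lambda c\delta\Delta_j}{3\alpha d^2}(et')^{cr/\alpha d^2}$. This exceeds $16\lambda Z/\Delta_j$, because $c/\alpha>4$, $d<\Delta_j$, $t'\ge4Z$ and the exponent exceeds $2$.

## 6. UCB-LP policy

Put $G_a=\bigcup_{i\in\mathcal K_a}S_i$ and
$$\tilde\Delta_m=2^{-m},\qquad n(m)=\Big\lceil\frac{2\log(T\tilde\Delta_m^2)}{\tilde\Delta_m^2}\Big\rceil,\qquad n(-1)=0.$$

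**Algorithm 2 (UCB-LP, from BLES).** Given the horizon $T$, start from $B_0=\mathcal K$. For $m=0,1,\dots,\lfloor\frac12\log_2(T/e)\rfloor$:

1. If $|B_m|=1$, play that action until time $T$.
2. If $Z\le2|B_m|\tilde\Delta_m$, run an *LP round*: play each $j\in\bigcup_{a\in B_m}G_a$ exactly $\lceil z_j^*(n(m)-n(m-1))\rceil$ times. Otherwise run a *direct round*: play each $j\in B_m$ exactly $n(m)-n(m-1)$ times.
3. With $r_j=\sqrt{\log(T\tilde\Delta_m^2)/(2N_j)}$, set
$$B_{m+1}=\Big\{j\in B_m:\ \bar f_j+r_j\ge\max_{a\in B_m}(\bar f_a-r_a)\Big\}.$$

We have fixed two details that BLES leave open. Fractional play counts are rounded up, and any time left after the last round is spent on surviving actions. Play stops at time $T$.

The bound of BLES uses the following quantities:
$$\Gamma_m=\{j\in\mathcal K:\Delta_j\le2\tilde\Delta_m\},\qquad \bar m=\min\{m\ge0:Z>2|\Gamma_m|\tilde\Delta_m\},\qquad B=\Gamma_{\bar m}\cap\mathcal U,$$
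$$\hat\Delta_j=\max\Big\{4\tilde\Delta_{\bar m},\ \min_{a:\,j\in G_a}\Delta_a\Big\},\qquad h(x)=\frac{32\log(Tx^2)}{x^2}.$$
In their notation, $\Gamma_m=\{j:m_j>m\}$. Their main term is
$$\Phi(T)=\sum_{j\in\mathcal U\setminus B}\Delta_jz_j^*\,h(\hat\Delta_j)+\sum_{j\in B}\Delta_j\,h(\Delta_j).$$
We also put $\rho=\min(\Delta,1/|\mathcal O|)$ and $\kappa=64/\Delta^2+\bar m+1$.

**Proposition 5.** *Let $p$ be the probability that some direct round plays an action of $\mathcal U\setminus B$. For $T\ge16e/\rho^2$,*
$$R(T)\le\Phi(T)+2pZ\,n(\bar m)+\kappa K.\tag{3}$$
*For all $T\ge1$,*
$$R(T)\le\frac{128}{\rho^2}\,Z\log T+\kappa K.\tag{4}$$

*Proof (sketch).* On one event of probability $1-O(K/T)$, every $B_m$ contains an optimal action and has no gap above $4\tilde\Delta_m$. It remains to count plays. See Appendix D. ∎

The proof shows that $2^{\bar m}\le4\min(K,1/\rho)$. So for fixed $\Delta$ the additive term is $O(K\log K)$, compared with $O(K^2)$ in BLES. Their Assumption 4 fixes both $\Delta$ and $|\mathcal O|$, and then (4) reads $O(Z\log T)+O(K)$. The restriction on $T$ in (3) affects only the time-independent term.

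Propositions 1 and 2, Corollary 4 and (4) now give the main theorem.

**Theorem 6.** *In the setting of Section 4, suppose that $\mathcal N_0\neq\emptyset$ and $J_{\max}<\infty$. Every uniformly good policy has $\liminf R(T)/\log T\ge c_\mu$. Both UCB-LP and $\epsilon_t$-greedy-LP (with $c\ge4$, $d\le\Delta$) satisfy*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\max\Big(\frac c{d^2},\frac{128}{\rho^2}\Big)\,(1+|\mathcal O|)\,\frac{J_{\max}}\Delta\ c_\mu .$$

The factor in front of $c_\mu$ does not otherwise depend on the network. Assumption 4 of BLES lists $\min_iJ_i$, but their comparison of $Z$ with $c_\mu$ needs the maximum, as ours does.

## 7. A Counterexample and a Modified Policy

Inequality (6) of BLES asserts that $R(T)\le\Phi(T)+O(K^2)$, which is (3) without its middle term. That term cannot be dropped.

Take $\mathcal N=\mathcal K=\{1,\dots,5\}$, $\mathcal K_j=\{j\}$, $V_1=\mathcal N$, and $V_j=\{j\}$ for $j\ge2$. Let the rewards be the constants $1,\frac45,\frac34,\frac34,\frac34$. Then $z^*=(1,0,0,0,0)$ and $Z=1$. We have $\Gamma_m=\mathcal K$ for $m\le3$ and $\Gamma_4=\{1\}$. Hence $\bar m=4$, $B=\emptyset$ and $\Phi(T)=0$, so the assertion is that the regret is bounded.

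Let $T$ be large. Whenever $N_j=n(m)$,
$$0.8\,\tilde\Delta_m<2r_j<\tilde\Delta_m,\tag{5}$$
because $n(m)$ is the ceiling of an irrational number that is at least $2$. Rounds $0$, $1$ and $2$ are LP rounds with $N_j=n(m)$. By (5), the first two delete nothing, and round $2$ deletes exactly the actions $3,4,5$. Now $2|B_3|\tilde\Delta_3=\frac12<Z$, so round $3$ is direct. It plays action $2$ exactly $n(3)-n(2)$ times. Therefore
$$R(T)\ge\tfrac{96}5\log T-O(1).$$

Two small changes to Algorithm 2 restore the assertion. First, compute $r_j$ with $n(m)$ in place of $N_j$, as the proof in BLES does. Second, lag the test in step 2: round $0$ is an LP round, and round $m\ge1$ is an LP round exactly when $Z\le2|B_{m-1}|\tilde\Delta_{m-1}$.

**Proposition 7.** *For $T\ge16e/\rho^2$, the modified policy satisfies $R(T)\le\Phi(T)+O(K^2)$. The implied constant depends only on $|\mathcal O|$ and the set of gap values.*

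*Proof (sketch).* With high probability $\Gamma_{m+1}\subseteq B_m\subseteq\Gamma_m$ for $m\le\bar m$. The test then fails at most one round early, and the lag compensates. See Appendix E. ∎

## 8. Summary

The main theorem of BLES follows from Jensen's inequality and Hoeffding's maximal inequality. For $\epsilon_t$-greedy-LP, the random sample size is handled by averaging over the exploration steps. For UCB-LP, it is handled by rounding the confidence radius. The detailed UCB-LP bound needs either one more term or a small change to the policy.

## Appendix A. Proof of Proposition 1

Fix $i\in\mathcal N_0$ and an alternative $\theta'$ with $D=D(\theta_i\|\theta')<\infty$. Write $\mathbb E'$ for expectation under the alternative, and put
$$Q=\sum_{j\in\mathcal O}T_j(t),\qquad M_i=\sum_{j\in S_i}T_j(t).$$
No action in $\mathcal O$ depends on base-arm $i$, so all of them are suboptimal under the alternative. Since the policy is uniformly good, $\mathbb EQ/t\to1$ and $\log(1+\mathbb E'Q)=o(\log t)$.

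Let $L$ be the log-likelihood ratio of the history up to time $t$, that is, the sum of $\log\big(g(\cdot\,;\theta_i)/g(\cdot\,;\theta')\big)$ over the observed values of base-arm $i$. Each action is chosen before its observations are seen, so $\mathbb EL=D\,\mathbb EM_i$. Then
$$\log(1+\mathbb E'Q)\ \ge\ \log\mathbb E\big[(1+Q)e^{-L}\big]\ \ge\ \mathbb E\log(1+Q)-\mathbb EL\ \ge\ \frac{\mathbb EQ}t\log(1+t)-D\,\mathbb EM_i .$$
The three steps are the change of measure, Jensen's inequality, and the concavity of $\log(1+x)$ on $[0,t]$. Divide by $\log t$, let $t\to\infty$, and optimize over $\theta'$. This gives $\liminf\mathbb EM_i/\log t\ge1/J_i$, which is trivial when $J_i=\infty$.

The right side is finite: an alternative moves a mean by at least $\Delta$, so $J_i\ge2\Delta^2$ by Pinsker's inequality. Hence, for any $\gamma\in(0,1)$ and all large $t$, the vector $w_j=\mathbb ET_j(t)/(\gamma\log t)$ is feasible for $P_1$. Thus $R(t)\ge\gamma c_\mu\log t$. ∎

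## Appendix B. Proof of Proposition 2

The vector $z^*/J_{\min}$ is feasible for $P_1$, which gives the first inequality. If $w$ solves $P_1$, then the vector equal to $J_{\max}w_j$ on $\mathcal U$ and to $1$ on $\mathcal O$ is feasible for $P_2$. Since $\sum_{j\in\mathcal U}w_j\le c_\mu/\Delta$, this gives the second. Any single constraint of $P_1$ yields $c_\mu\ge\Delta/J_{\max}$, which gives the third. ∎

## Appendix C. Proofs of Proposition 3 and Corollary 4

**Proof of (1).** Fix $j\in\mathcal U$ and an optimal action $*$, and let $\beta=\Delta_j^2/2$. Exploration contributes the first term of (1). Let $\pi_t$ be the probability that $\bar f_j\ge\bar f_*$ at time $t$. That event forces $\bar f_j\ge\mu_j+\Delta_j/2$ or $\bar f_*\le\mu^*-\Delta_j/2$.

Let $C_i$ be the number of exploration steps before time $t$ that observe base-arm $i$. These counts are independent of the values $Y$, and $N_k\ge\min_{i\in\mathcal K_k}C_i$ for every action $k$. Conditioning on the counts and applying Lemma 8 gives
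$$\pi_t\le\sum_{k\in\{j,*\}}\mathbb E\exp\Big(-\beta\min_{i\in\mathcal K_k}C_i\Big)\le2\lambda\max_i\mathbb E\,e^{-\beta C_i}.\tag{6}$$
Each $C_i$ is a sum of independent Bernoulli variables. By the constraints of $P_2$, the one for step $s$ has mean at least $\epsilon(s)/Z$. Therefore
$$\mathbb E\,e^{-\beta C_i}\le u_t:=\prod_{s=1}^{t-1}\Big(1-\frac{q_j\epsilon(s)}Z\Big).\qquad∎$$

**Proof of Corollary 4.** The case $T=1$ is trivial, so let $T\ge2$. We have $u_t-u_{t+1}=q_j\epsilon(t)u_t/Z$ and $1/\epsilon(t)\le1+t/t'$. Summing by parts,
$$\frac{q_j}Z\sum_{t\le T}u_t\le\sum_{t\le T}\Big(1+\frac t{t'}\Big)(u_t-u_{t+1})\le1+\frac1{t'}\sum_{t\le T}u_t .$$
Here $q_j\ge\beta-\beta^2/2\ge3\Delta_j^2/8$ and $1/t'\le\Delta_j^2/(4Z)$. So $\sum_{t\le T}u_t\le8Z/\Delta_j^2$. Also, since $t'\ge4$,
$$\sum_{t\le T}\epsilon(t)\le2+t'\log(T/2)\le t'\log T.$$
Multiply (1) by $\Delta_j$ and sum over $t$ and $j$. ∎

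**Conversion to the form (2).** Put $H=\sum_{s<t}\epsilon(s)/Z$ and $y=\frac c{\alpha d^2}\log\frac t{t'}$. Then $\mathbb EC_i\ge H$, and comparison with an integral gives $H\ge\alpha y-1$. Note that $r/\alpha\le\frac12(1-1/\alpha)^2\le\frac12$, so the multiplicative Chernoff bound gives $\mathbb P[C_i\le H/\alpha]\le e^{-rH/\alpha}$. By the first inequality in (6), and because $\beta/\alpha\le\frac12$ and $2\sqrt e<4$,
$$\pi_t\le2\lambda e^{-rH/\alpha}+2e^{-\beta H/\alpha}\le4\lambda e^{-ry}+4e^{-\beta y}.$$
The last two terms of (2) sum to at least $2\lambda ye^{-ry}+4e^{-\beta y}$. This proves (2) when $y\ge2$. When $y<2$, we have $4e^{-\beta y}>4/e>1$, and (2) is trivial. ∎

## Appendix D. Proof of Proposition 5

Assume $T\ge16e/\rho^2$. If $\bar m\ge1$, then $1\le Z\le4\tilde\Delta_{\bar m}|\Gamma_{\bar m-1}|$. The set $\Gamma_{\bar m-1}$ either equals $\mathcal O$ or contains a suboptimal action, and in the latter case $\Delta\le4\tilde\Delta_{\bar m}$. Hence $4\tilde\Delta_{\bar m}\ge\max(\rho,1/K)$, which also holds if $\bar m=0$. Since $h$ decreases on $[\rho,\infty)$,
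$$n(m)\le h(4\tilde\Delta_m)\le h(x)\qquad\text{whenever }\rho\le x\le4\tilde\Delta_m.\tag{7}$$

**The good event.** Let $M$ be the first $m$ with $2\tilde\Delta_m<\Delta$, and put $\eta=\tilde\Delta_M/2$. Then $\Delta/8\le\eta<\Delta/4$. Also $T\tilde\Delta_M^2\ge e$, so $M$ lies in the range of rounds. Let $\mathcal E$ be the event that
$$|\bar f_{j,n}-\mu_j|<x\qquad\text{for all }j\in\mathcal K,\quad x\in\{\eta,2\eta,3\eta,\dots\},\quad n\ge\frac{\log(4Tx^2)}{2x^2}.$$
By Lemma 8,
$$\mathbb P[\mathcal E^c]\le\sum_{k\ge1}\frac{2K}{4Tk^2\eta^2}\le\frac K{T\eta^2}\le\frac{64K}{T\Delta^2}.$$
So $\mathcal E^c$ contributes at most $64K/\Delta^2$ to the regret. From now on we work on $\mathcal E$.

**The invariant.** We claim that every set $B_m$ formed by the policy satisfies
$$B_m\cap\mathcal O\ne\emptyset\qquad\text{and}\qquad\Delta_j\le4\tilde\Delta_m\ \text{ for all }j\in B_m.\tag{8}$$
This is clear for $m=0$. Suppose it holds for some $m\le M$, and let $j\in B_m$. Each round $l\le m$ observes every base-arm of $\mathcal K_j$ at least $n(l)-n(l-1)$ times. For an LP round this is the constraint of $P_2$. So after round $m$ we have $N_j\ge n(m)$ and $r_j\le\tilde\Delta_m/2$.

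Round $r_j$ up to the nearest multiple $x$ of $\eta$. Since $\tilde\Delta_m/2$ is itself such a multiple, $r_j\le x\le\tilde\Delta_m/2$. Hence $N_j\ge\log(T\tilde\Delta_m^2)/(2r_j^2)\ge\log(4Tx^2)/(2x^2)$, and $\mathcal E$ gives
$$|\bar f_j-\mu_j|<x\le\min\big(\tilde\Delta_m/2,\ r_j+\eta\big).$$

Let $*\in B_m$ be optimal, and let $a$ maximize $\bar f_a-r_a$ over $B_m$. The action $a$ always survives. If $a$ is suboptimal, then $*$ survives too, because
$$\bar f_a-r_a<\mu_a+\eta<\mu^*-\eta<\bar f_*+r_*.$$
Moreover, every survivor $j$ satisfies
$$\mu_j+\tilde\Delta_m>\bar f_j+r_j\ge\bar f_*-r_*>\mu^*-\tilde\Delta_m ,$$
so $\Delta_j<2\tilde\Delta_m=4\tilde\Delta_{m+1}$. This proves (8) up to $m=M+1$, where it forces $B_{M+1}\subseteq\mathcal O$. All later sets are nonempty subsets of $\mathcal O$, so (8) always holds.

**Counting plays.** By (8), suboptimal actions are played only in LP rounds and direct rounds. If $m>\bar m$, then $B_m\subseteq\Gamma_{\bar m}$ and so $2|B_m|\tilde\Delta_m<Z$. Thus every LP round has $m\le\bar m$. There are three kinds of suboptimal play.

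1. *Plays of $j\in B$.* Any round $m$ that plays $j$ has $\Delta_j\le4\tilde\Delta_m$, either because $m\le\bar m$ or by (8). It plays $j$ at most $n(m)-n(m-1)$ times, since $z_j^*\le1$. By (7), there are at most $h(\Delta_j)$ such plays.

2. *Plays of $j\in\mathcal U\setminus B$ in LP rounds.* Here $m\le\bar m$ and $j\in G_a$ for some $a\in B_m$. So $\rho\le\hat\Delta_j\le4\tilde\Delta_m$ by (8). By (7), there are at most $z_j^*h(\hat\Delta_j)+\bar m+1$ such plays, where $\bar m+1$ accounts for rounding.

3. *Plays of actions of $\mathcal U\setminus B$ in direct rounds.* Here $B_m\not\subseteq\Gamma_{\bar m}$, so $m\le\bar m$. In a direct round $\sum_{j\in B_m}\Delta_j\le4\tilde\Delta_m|B_m|<2Z$. These plays therefore cost at most $2Z\,n(\bar m)$ in total, and they occur with probability at most $p$.

Adding these costs and that of $\mathcal E^c$ proves (3).

For (4), note that $\sum_{j\in B}\Delta_j\le2\tilde\Delta_{\bar m}|\Gamma_{\bar m}|<Z$, so $\Phi(T)\le2Zh(\rho)$. Also $n(\bar m)\le h(\rho)\le32\rho^{-2}\log T$. Thus (3) implies (4). If $T<16e/\rho^2$, then (4) follows from $R(T)\le T$. ∎

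## Appendix E. Proof of Proposition 7

The modified radii still satisfy $r_j\le\tilde\Delta_m/2$ and $N_j\ge\log(T\tilde\Delta_m^2)/(2r_j^2)$. So (8) holds on $\mathcal E$ as before.

Choose $0<\xi\le\rho/30$ so that no interval $[\Delta_j-2\xi,\Delta_j)$ contains an integer power of $2$. Let $\mathcal F$ be the event that $|\bar f_{j,n}-\mu_j|<\xi$ for all $j$ and all $n\ge n(0)$. Lemma 8 gives $\mathbb P[\mathcal F^c]\le2KT^{-4\xi^2}$.

On $\mathcal E\cap\mathcal F$, the empirical gap $\max_{a\in B_m}\bar f_a-\bar f_j$ is within $2\xi$ of $\Delta_j$. Action $j$ is deleted exactly when this gap exceeds $2r_j$, which obeys (5). A survivor of round $m$ therefore has $\Delta_j-2\xi\le\tilde\Delta_m$, and so $\Delta_j\le\tilde\Delta_m$ by the choice of $\xi$. An action deleted in a round $m\le\bar m$ has $\Delta_j>0.8\tilde\Delta_m-2\xi>\tilde\Delta_m/2$, since $\rho\le4\tilde\Delta_m$. Hence
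$$\Gamma_{m+1}\subseteq B_m\subseteq\Gamma_m\qquad(m\le\bar m).$$

The right inclusion shows that every LP round has $m\le\bar m$. If a round $m\le\bar m$ is direct, the left inclusion gives $Z>2|B_{m-1}|\tilde\Delta_{m-1}\ge2|\Gamma_m|\tilde\Delta_m$, so $m=\bar m$. Direct rounds thus play only actions of $\Gamma_{\bar m}$. The count in Appendix D applies with no plays of the third kind, and the regret on this event is at most $\Phi(T)+K(\bar m+1)$.

On $\mathcal E\setminus\mathcal F$, (8) shows that every LP round has $m\le\bar m+1$. Suboptimal actions are then played only in rounds with $\tilde\Delta_m\ge\rho/8$. This event contributes at most
$$2KT^{-4\xi^2}\cdot K\big(1+128\rho^{-2}\log T\big)=O(K^2),$$
uniformly in $T$. Finally, $\mathcal E^c$ contributes at most $64K/\Delta^2$. ∎

## Appendix F. Supplementary Material

The following is the maximal inequality of Hoeffding (1963); see also Proposition 6 of Garivier et al. (2018).

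**Lemma 8.** *For every action $j$, every $x>0$ and every real $k\ge0$,*
$$\mathbb P\big[\bar f_{j,n}-\mu_j\ge x\text{ for some }n\ge k\big]\le e^{-2kx^2}.$$
*The same bound holds for $\mu_j-\bar f_{j,n}$.*

*Proof.* We may assume $k>0$. Hoeffding's lemma states that $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/8}$ for $X\in[0,1]$. Hence $W_n=\exp\big(4xn(\bar f_{j,n}-\mu_j)-2nx^2\big)$ is a nonnegative supermartingale with $W_0=1$. The event in question implies $\sup_nW_n\ge e^{2kx^2}$, which has probability at most $e^{-2kx^2}$ by Ville's inequality. The lower tail is symmetric. ∎

We used two other textbook inequalities. Pinsker's inequality states that the means of a $[0,1]$-valued function under two laws differ by at most $\sqrt{D/2}$, where $D$ is their divergence. The multiplicative Chernoff bound, needed only for (2), states that a sum $C$ of independent Bernoulli variables satisfies $\mathbb P[C\le(1-s)\mathbb EC]\le e^{-s^2\mathbb EC/2}$ for $0<s<1$.
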